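\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Overparameterization Does Not Help:\\ Exponential Width Lower Bounds for Gradient Descent on Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether randomly initialized gradient descent (GD) decomposes a symmetric tensor once the model has polynomially many components. We show that it need not. For every odd order $l\ge3$ we give explicit tensors in dimension $d$ on which GD, with up to $e^{cd}$ components and a small Gaussian initialization, converges with high probability to a tensor of rank at most two. It removes only an $O(1/d)$ fraction of the loss. For $l=3$ the target has rank $r<2d$, so the required width is exponential in the rank. For $l\ge5$ the failure holds for all tensors in a spectral-norm ball of constant radius, for constant step-sizes, and for every initialization scale up to the mean-field scale. Lazy training fits the same tensors with polynomial width. For low-rank targets with $l\ge5$, even tuning the scale does not help: on a tensor of rank $\mathrm{polylog}(d)$, gradient flow of width $d^c$ fails until time $\exp(d^c)$ at every scale up to $\exp(d^c)$. The cause is concentration of measure. Independent components follow nearly the same low-dimensional trajectory, and the target can steer them into a trap before they interact.
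\end{abstract}

\section{Introduction}

Tensor decomposition is a basic model of feature learning. Given a symmetric tensor $T$ of order $l$ and rank $r$, one fits $\sum_{i=1}^m u_i^{\otimes l}$ to $T$ by gradient descent (GD). The loss is nonconvex, and the usual remedy is to take the width $m$ much larger than $r$. How large must $m$ be for GD to succeed from a random initialization?

For orthogonal targets, trajectory analyses give encouraging answers. \citet{ma22} prove convergence of GD from an initialization aligned with the target, and conjecture that a random one suffices. Random initialization is treated in closely related models by \citet{ge21}, \citet{ren25} and \citet{yar26}. For general targets, polynomial width suffices for other algorithms. \citet{wang20} reach constant accuracy with $m=O(r^{2.5l}\log d)$, using a variant of GD that is reparameterized, regularized and periodically reinitialized. \citet{arv25} show that $m=O(r^2)$ suffices for alternating least squares on third-order tensors. These results suggest that plain GD should also succeed at polynomial width.

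We prove that this is false, by an exponential margin. Spurious local minima were known to exist at large width \citep{wang20}. Avoiding them was expected to be easy, because a single well-placed component can destabilize them and the initialization offers $m$ independent tries. We show that exponentially many tries can all fail.

\paragraph{Motivating example:} Write $u=(x,y)\in\R\times\R^{d-1}$ and take the fifth-order tensor with
\[
\ip{T}{u^{\otimes5}}=121x^5-3x^3|y|^2+x|y|^4 .
\]
The last term carries almost all of the Frobenius norm. After rescaling, each of $e^{cd}$ random components starts near $(x,|y|)=(0,1)$. The last term pushes all of them toward positive $x$ at the same speed, and the first term then turns them toward the $x$-axis. They arrive there together, while they are still too small to interact. Near the axis the last term is negligible, and the middle term holds them in place. The network ends up as a single rank-one tensor.

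\subsection{Main Contributions}

\begin{itemize}
\item[-] \textbf{An exponential lower bound that survives perturbation:} For odd $l\ge5$, GD with width up to $e^{cd}$ converges to a rank-one tensor for every target in a ball of constant radius (Theorem~\ref{thm:robust}). The restriction on the initialization scale in this result is necessary, up to a factor polynomial in $d$ (Proposition~\ref{prop:lazy}).
\item[-] \textbf{A lower bound at every initialization scale:} For odd $l\ge5$ and $r\ll d$, no initialization scale up to $\exp(d^c)$ lets gradient flow match the width $\mathrm{poly}(r)\log d$ of \citet{wang20} within time $\exp(d^c)$ (Theorem~\ref{thm:scale}).
\item[-] \textbf{Third-order tensors:} On an explicit third-order tensor of rank $r$, GD with vanishing initialization needs width $e^{\Omega(r)}$ (Theorem~\ref{thm:cubic}). It learns two rank-one terms incrementally and then stops for all time.
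\end{itemize}

\section{General Framework: Funnels and Traps}

Fix an odd $l\ge3$. For a symmetric tensor $A$ of order $l$ on $\R^d$, write $A[u]=\ip{A}{u^{\otimes l}}$ for its polynomial and $A(u)=\frac1l\nabla A[u]$ for its vector field. We use $|\cdot|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|$ for the spectral norm of $A$ as a multilinear form. Unless stated otherwise, $c,C>0$ and implicit constants depend only on $l$.

For $U=[u_1,\dots,u_m]$, let
\[
T_U=\sum_{i=1}^m u_i^{\otimes l},\qquad R=T-T_U,\qquad \cL(U)=\frac1{2l}\|R\|_F^2 .
\]
This is the model of \citet{ma22}, up to a constant factor in the loss. Since $l$ is odd, signs can be absorbed into the $u_i$. Hence $\min\cL=0$ once $m\ge\operatorname{rank}T$, and the (symmetric) rank is always at most $d^l$. We study
\begin{equation}\label{eq:gd}
u_i^+=u_i+\eta R(u_i)=u_i+\eta\Big(T(u_i)-\sum_j\ip{u_i}{u_j}^{l-1}u_j\Big),\qquad u_i(0)=\alpha g_i,\tag{GD}
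\end{equation}
where $+$ marks the next iterate and the $g_i\sim\mathcal N(0,I_d/d)$ are independent. Gradient flow is $\dot u_i=R(u_i)$. The scale $\alpha\asymp m^{-1/l}$, at which $\sum_i|u_i(0)|^l\asymp1$, is the \emph{mean-field scale}.

While all components are small, each follows $\dot v=T(v)$. We use targets for which this equation involves only a few summary statistics. Split $u=(p,y)\in\R^k\times\R^{d-k}$ with $k\le2$. Call a tensor, or an open cone, \emph{axial} if it is described in terms of $(p,|y|)$ by a formula that does not depend on $d$.

\begin{definition}[Funnel]
An axial tensor $A$ \textbf{funnels into} an axial cone $K$ if the solution of $\dot v=A(v)$ started at $p=0$, $|y|=1$ lies in $K$ at some time $\tau_*>0$ before it blows up.
\end{definition}

\begin{proposition}[Synchronization]\label{prop:sync}
Suppose that $A$ funnels into $K$. There are $\epsilon,c,C>0$, depending on $A$ and $K$ but not on $d$, such that the following holds with probability at least $1-e^{-cd}$ when $d\ge C$ and $m\le e^{cd}$. For every $i$, every sequence
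\[
v_0=g_i,\qquad v_{t+1}=v_t+h(A+E_t)(v_t),\qquad 0<h\le\epsilon,\quad\|E_t\|\le\epsilon,
\]
satisfies $C^{-1}\le|v_t|\le C$ for $t\le t_*=\lceil\tau_*/h\rceil$, and $v_{t_*}\in K$. The same holds for the flow $\dot v=A(v)$ on $[0,\tau_*]$.
\end{proposition}

Thus a funnel places \emph{every} component in $K$. The main work is to show that $K$ is also a trap, meaning that no component escapes after the interactions become strong. This includes components that are far smaller than the others. In the trap, $\sum_i|u_i|^l$ stays bounded. Expanding the square in $\cL$ gives
\begin{equation}\label{eq:loss}
\frac{\cL(U)}{\cL(0)}\ge1-\frac{2\sum_iT[u_i]}{\|T\|_F^2}\ge1-\frac{2\|T\|}{\|T\|_F^2}\sum_i|u_i|^l ,
\end{equation}
so almost nothing is learned when $\|T\|\le C$ and $\|T\|_F$ is large.

\section{Applications}

\subsection{Robust Failure at Order Five and Above}

Let $l\ge5$ be odd. Write $u=(x,y)\in\R\times\R^{d-1}$ and define
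\[
T^\circ[u]=x|u|^{l-1}-l\,x^{l-2}|u|^2+l^3x^l,\qquad \lambda=T^\circ[e_1]=l^3-l+1,\qquad K_\theta=\{|y|<\theta x\}.
\]
Then $\|T^\circ\|\le C$, and $T^\circ$ funnels into every $K_\theta$ (Lemma~\ref{lem:funnel}). The next proposition shows that these cones are traps, uniformly in the width and in the relative sizes of the components.

\begin{proposition}[Collapse]\label{prop:trap}
For every sufficiently small $\theta>0$ there is $\omega>0$ such that the following holds for all $d$ and $m$. Suppose that $\|T-T^\circ\|\le\omega$ and $\eta\le\omega$, and that at some iteration all $u_i\in K_\omega$ and $\sum_ix_i^l\le\omega$. Then $|y_i|\le\theta x_i$ and $\sum_ix_i^l\le2\lambda$ at all later iterations, and $T_{U_t}$ converges to a rank-one tensor.
\end{proposition}

\begin{theorem}\label{thm:robust}
Let $l\ge5$ be odd, $d\ge C$ and $m\le e^{cd}$. With probability at least $1-e^{-cd}$, the following holds simultaneously for all symmetric $T$ and all $\alpha,\eta>0$ with
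\[
\|T-T^\circ\|\le c,\qquad \alpha\le c\,m^{-1/l},\qquad\eta\le c .
\]
The tensors $T_{U_t}$ produced by GD converge to a rank-one tensor, and
\[
\cL(U_t)\ge\big(1-Cd^{-(l-1)/2}\big)\cL(0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

The bad targets contain a ball, so neither a genericity assumption nor a small random perturbation of $T$ restores convergence. The condition on $\alpha$ cannot be dropped, as a standard lazy-training argument \citep{chizat19} shows.

\begin{proposition}[Lazy training succeeds]\label{prop:lazy}
Let $l\ge3$ be odd, $d\ge C$, $m\ge d^{3l}$ and $m\alpha^l\ge d^{2l}\|T\|_F$. Then gradient flow satisfies $\cL(U(t))\to0$ with probability at least $0.9$.
\end{proposition}

Letting $\eta\to0$ extends the loss bound of Theorem~\ref{thm:robust} to gradient flow. On these targets, therefore, shrinking the initialization by a factor $\mathrm{poly}(d)$ raises the required width from polynomial to exponential.

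\subsection{Low-Rank Tensors at Every Initialization Scale}

The width in Proposition~\ref{prop:lazy} is polynomial in $d$. The purpose of feature learning is to do better when $r\ll d$, and one might hope that some intermediate scale achieves this. Our next result rules that out. We place $T^\circ$ on a subspace $\R^n\subset\R^d$, so that its rank is at most $n^l$.

\begin{theorem}\label{thm:scale}
Let $l\ge5$ be odd, $C\le n\le d^c$ and $m\le\min\{e^{cn},d^c\}$. Let $T$ be the tensor $T^\circ$ on $\R^n\subset\R^d$. With probability at least $1-e^{-cn}-d^{-c}$, simultaneously for all $0<\alpha\le\exp(d^c)$, gradient flow satisfies
\[
\cL(U(t))\ge\big(1-Cn^{-(l-1)/2}\big)\cL(0)\qquad\text{for all }t\le\exp(d^c).
\]
\end{theorem}

Taking $n=\lceil\log d\rceil$ gives a target of rank $\mathrm{polylog}(d)$ on which width $d^{c}$ is not enough. The modified algorithm of \citet[Theorem 3]{wang20} fits the same target to any constant relative accuracy with width $\mathrm{polylog}(d)$. A large initialization does not help because, when $m\le d^c$, the components are nearly orthogonal. Each one first shrinks radially, which only changes the speed at which it passes through the funnel.

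\subsection{Third-Order Tensors}

A trap around a single axis cannot be reached in the same way when $l=3$. In a cubic, the one term $x|y|^2$ governs both the drift at $x=0$ and the stability of the $x$-axis, and these two roles need opposite signs. We therefore use a funnel that turns around in a plane. Write $u=(x,s,y)\in\R\times\R\times\R^{d-2}$ and set
\[
T_0[u]=x^3+\tfrac18(3xs^2+s^3),\qquad T^\sharp[u]=T_0[u]-3b\,\psi|y|^2,\qquad\psi=x-\tfrac s4,\quad b=\tfrac1{100}.
\]
The last term first drives every component into $\{\psi<0\}$, where $y$ grows. Then $T_0$ carries it into $\{\psi>0\}$, where $y$ shrinks. The tensor $T_0$ has rank two (Lemma~\ref{lem:plane}), and $6\psi y_j^2=(\psi+y_j)^3+(\psi-y_j)^3-2\psi^3$. Hence $T^\sharp$ has rank at most $2d-1$.

\begin{theorem}\label{thm:cubic}
There are absolute constants $c,C,\eta_0>0$ with the following property. Let $T=T^\sharp$, $d\ge C$ and $2\le m\le e^{cd}$. With probability at least $1-e^{-cd}$ there is $\alpha_0=\alpha_0(g_1,\dots,g_m)>0$ such that, for all $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$, GD satisfies
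\[
\lim_{t\to\infty}T_{U_t}=T_0,\qquad\cL(U_t)\ge(1-C/d)\,\cL(0)\quad\text{for all }t\ge0 .
\]
\end{theorem}

Vanishing initialization is the regime in which orthogonal targets are learned one term at a time \citep{ma22,yar26}. Theorem~\ref{thm:cubic} shows that for general targets this process can end after two terms, although exponentially many components remain unused.

\paragraph{What is not covered?} Our results concern the symmetric model at odd orders. We make no claim about even orders, targets with linearly independent components, or the asymmetric smoothed problem posed by \citet{arv26}. Theorem~\ref{thm:cubic} treats one explicit tensor in each dimension and gives no explicit $\alpha_0$. We do not prove a matching exponential upper bound on the width.

\appendix

\section{Related Work}

\paragraph{Trajectory analyses.} \citet{razin21} and \citet{kunin25} describe training from small initialization as a greedy process. \citet{ge21}, \citet{ma22}, \citet{ren25} and \citet{zhou26} prove convergence for orthogonal targets. \citet{yar26} determine the whole limiting trajectory for diagonal targets in the asymmetric model, ordering the components by their blow-up times. Our proofs of Theorems~\ref{thm:scale} and~\ref{thm:cubic} use the same ordering. In our setting the components do not decouple into coordinates, and the unused ones must be controlled long after the last transition.

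\paragraph{Failure at large width.} Two works are closest to ours. \citet[Theorem 2]{wang20} construct a spurious local minimum in which all components lie on one axis and the residual is a multiple of $-x^{l-2}|y|^2$. The end point in Proposition~\ref{prop:trap} is of their type. They do not show that a random initialization reaches it. \citet{bf24} show that early alignment leads ReLU networks of any width to a spurious stationary point on a simple dataset. The idea that alignment can waste overparameterization is theirs. In a $2$-homogeneous model such as theirs, a smaller initialization gives the neurons more time to align. For $l\ge3$ it does not, because the first component blows up after a bounded rescaled time. Here the alignment comes instead from concentration in high dimension. To our knowledge, no superpolynomial lower bound on the width was known for randomly initialized GD on tensor decomposition.

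\paragraph{Mean-field theory.} \citet{chizat18} and \citet{petit26} prove, for broad classes of shallow models, that the infinite-width flow can converge only to a global minimizer. The width that such arguments need is typically exponential in $d$; see the discussion in \citet{wang20}. Theorem~\ref{thm:robust} exhibits a polynomial model in which exponential width is necessary at the mean-field scale. \citet{wy27} prove an exponential width requirement of a different kind, for tracking the infinite-width prediction to a given accuracy.

\section{Proof for the General Framework}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
Fix $\epsilon>0$. By Gaussian and $\chi^2$ tail bounds, $g_i$ is within $\epsilon$ of a unit vector $\bar g_i\in\{p=0\}$, except with probability $Ce^{-c'\epsilon^2d}$. Take a union bound over $i$. Let $\bar v$ solve $\dot v=A(v)$ from $\bar g_i$. Its coordinates $(p,|y|)$ depend on neither $i$ nor $d$. So $|\bar v|$ is bounded above and below on a slightly larger interval than $[0,\tau_*]$, and a ball of fixed radius around $\bar v(\tau_*)$ lies in $K$. By polarization $\|A\|\le C$, so the field $A(\cdot)$ is bounded and Lipschitz on bounded sets, uniformly in $d$. The discrete Gronwall inequality gives $|v_t-\bar v(ht)|\le C\epsilon$ for $t\le t_*$. Choose $\epsilon$ small. The flow is handled in the same way.
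\end{proof}

\section{Proofs for Order Five and Above}

Expanding $T^\circ$ gives $T^\circ[u]=\lambda x^l-\frac{l+1}2x^{l-2}|y|^2+\sum_{k\ge2}c_kx^{l-2k}|y|^{2k}$. With $\kappa=(l+1)/l$, $w=y/x$ and $|w|\le1$, it follows that
\begin{equation}\label{eq:field}
T^\circ(u)=x^{l-1}\big(\lambda+O(|w|^2),\ -\kappa w+O(|w|^3)\big).
\end{equation}

\subsection{The Funnel}

\begin{lemma}\label{lem:funnel}
Every nonzero solution of $\dot v=T^\circ(v)$ that starts off the negative $x$-axis blows up in finite time, with $v/|v|\to e_1$. In particular, $T^\circ$ funnels into every $K_\theta$.
\end{lemma}

\begin{proof}
Let $\gamma=x/|v|$, so that $T^\circ[v]=|v|^l\varphi(\gamma)$ with $\varphi(\gamma)=\gamma-l\gamma^{l-2}+l^3\gamma^l$. In the time variable $\int|v|^{l-2}d\tau$,
\[
(\log|v|)'=\varphi(\gamma),\qquad\gamma'=\tfrac1l(1-\gamma^2)\varphi'(\gamma),\qquad\varphi'(\gamma)=1+\gamma^{l-3}\big(l^4\gamma^2-l(l-2)\big).
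\]
The exponent $l-3$ is even and at least $2$. Hence $\varphi'\ge1$ when $|\gamma|\ge1/l$, and $\varphi'\ge2/l$ when $|\gamma|\le1/l$. So $\gamma\to1$. Since $\varphi(1)>0$, the norm $|v|$ eventually grows exponentially in the new time, and the total original time is finite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trap}}

Write $u_i=x_i(1,w_i)$. Following \citet{ma22}, we track coefficients of $T_U$ in the coordinate basis. Set
\[
\beta_0=\sum_ix_i^l,\quad\beta_1=\sum_ix_i^lw_i,\quad\Delta=\lambda-\beta_0,\quad W=\max_i|w_i|,\quad h_i=\eta x_i^{l-2}.
\]
Call a state \emph{admissible} if all $x_i>0$, $W\le\theta$ and $\beta_0\le2\lambda$. Then $|\beta_1|\le2\lambda W$ and $h_i\le C\eta$. We choose $\varepsilon\ll\theta$, and then $\omega$ small in terms of $\varepsilon$. The constants below do not depend on these choices.

\paragraph{One-step dynamics.} In an admissible state,
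\[
\sum_j\ip{u_i}{u_j}^{l-1}u_j=x_i^{l-1}\sum_jx_j^l(1+\ip{w_i}{w_j})^{l-1}(1,w_j)=x_i^{l-1}\big(\beta_0+O(W^2),\ \beta_1+O(W^3)\big).
\]
Combine this with \eqref{eq:field}. With $h_i'=h_ix_i/x_i^+\in[h_i/2,2h_i]$, we obtain
\begin{align}
x_i^+&=x_i\big(1+h_i(\Delta+O(W^2+\omega))\big),\label{eq:x}\\
w_i^+&=w_i-h_i'\big((\kappa+\Delta)w_i+\beta_1+O(W^3+\omega)\big).\label{eq:w}
\end{align}
If $\Delta\ge-1/2$ and $\theta$ is small, then $|w_i^+|\le(1-h_i'/4)W+h_i'(|\beta_1|+C\omega)$. So there is $C_1\ge1$ with
\begin{equation}\label{eq:max}
W^+\le\max\{W,\ C_1(|\beta_1|+\omega)\}.
\end{equation}
This bound does not involve the sizes $x_i$. It reduces the control of all components to that of $\beta_1$.

\paragraph{The loss.} The Hessian of $\cL$ has norm at most $l\sum_i|u_i|^{2l-2}+(l-1)\|R\|\max_i|u_i|^{l-2}$. This is at most $C$ on the segment from an admissible state to its successor. Hence
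\begin{equation}\label{eq:descent}
\cL(U^+)\le\cL(U)-\tfrac\eta2\|\nabla\cL(U)\|_F^2 .
\end{equation}
Let $\Phi=\|T_U\|_F^2-2\sum_iT[u_i]+\lambda^2$, which differs from $2l\cL$ by a constant. We have
\[
\|T_U\|_F^2=\sum_{k=0}^l\binom lk\Big\|\sum_ix_i^lw_i^{\otimes k}\Big\|_F^2,\qquad\lambda-C(W^2+\omega)\le T[(1,w_i)]\le\lambda+C\omega .
\]
Therefore, in an admissible state,
\begin{equation}\label{eq:Phi}
\Delta^2+|\beta_1|^2-C\omega\le\Phi\le\Delta^2+C(W^2+\omega).
\end{equation}

\paragraph{Phase 1: $\Delta>\varepsilon$.} Count iterations from the one in the hypothesis, and let $B_t=C_1(\omega+\max_{t'\le t}|\beta_1(t')|)$. By \eqref{eq:max}, $W_t\le B_t$. We show by induction that $B_t\le\varepsilon^2$ throughout this phase. Put $S=\sum_ih_ix_i^l$. While $B_t\le\varepsilon^2$, equations \eqref{eq:x} and \eqref{eq:w} show that every $x_i$ increases, and that
\[
\tfrac\varepsilon2S\le\beta_0^+-\beta_0\le C\eta,\qquad|\beta_1^+-\beta_1|\le CS(W+\omega).
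\]
The first bound gives $\sum_tS_t\le4\lambda/\varepsilon$. The second gives $B_{t+1}\le(1+CS_t)B_t$. Hence $B_{t+1}\le C\omega e^{C/\varepsilon}\le\varepsilon^2$ for small $\omega$, which closes the induction. Since $S$ is positive and increasing, the phase ends after finitely many steps. At that point $0\le\Delta\le\varepsilon$ and $W\le\varepsilon^2$, so $\Phi\le2\varepsilon^2$.

\paragraph{Phase 2: all later iterations.} Suppose that the state is admissible and $\Phi\le2\varepsilon^2$. By \eqref{eq:Phi}, $|\Delta|$ and $|\beta_1|$ are at most $2\varepsilon$. Then $W^+\le\max\{W,3C_1\varepsilon\}\le\theta$ by \eqref{eq:max}, while $x_i^+>0$ and $\beta_0^+\le2\lambda$ by \eqref{eq:x}. Also $\Phi^+\le\Phi$ by \eqref{eq:descent}. So both properties hold for all time.

\paragraph{The limit.} Bounded GD iterates of a real-analytic function that satisfy \eqref{eq:descent} converge to a single point \citep[Theorem 3.2]{absil05}. By \eqref{eq:descent} this point is critical. Each nonzero limiting component $x_i(1,w_i)$ therefore has $R(u_i)=0$, so $w_i$ is a critical point of
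\[
w\mapsto R[(1,w)]=T[(1,w)]-\sum_jx_j^l(1+\ip w{w_j})^l,\qquad|w|\le\theta .
\]
The first term has Hessian $-(l+1)I+O(\theta^2+\omega)$, and each subtracted term is convex. The function is strictly concave, so all these $w_i$ coincide. As $\beta_0\ge\lambda-2\varepsilon$, the limit has rank exactly one.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:robust}}

Fix $\theta$ and $\omega$ as in Proposition~\ref{prop:trap}, and apply Proposition~\ref{prop:sync} to $T^\circ$ and $K_\omega$. The vectors $u_i/\alpha$ obey its recursion with $h=\eta\alpha^{l-2}$ and $E_t=T-T^\circ-T_{U_t}$. By induction on $t\le t_*$, we have $\sum_i|u_i|^l\le Cm\alpha^l$ and $\|E_t\|\le\epsilon$, provided that $c$ is small. So the hypotheses of Proposition~\ref{prop:trap} hold at iteration $t_*$. This proves convergence to rank one, and that $\sum_i|u_i|^l\le C$ for all $t$.

By \eqref{eq:loss}, it remains to show that $\|T\|_F^2\gtrsim d^{(l-1)/2}$. Let $y,y'$ be independent standard Gaussian vectors in $e_1^\perp$, and let $M=\E[e_1\otimes y^{\otimes(l-1)}]$. Then
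\[
\ip TM\ge(1/l-c)\,\E|y|^{l-1},\qquad\|M\|_F^2=\E\ip y{y'}^{l-1}=(l-2)!!\,\E|y|^{l-1}.
\]
The Cauchy--Schwarz inequality gives the claim.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lazy}}

For a symmetric tensor $S$ of order $l-1$, the top Hermite component gives $\E\,S[g_i]^2\ge2d^{1-l}\|S\|_F^2$. Restricting to $|g_i|\le2$ loses at most $Ce^{-cd}\|S\|_F^2$. Apply Chebyshev's inequality, in Frobenius norm, to the resulting empirical second-moment matrix and to the centered sum $T_{U(0)}$. With probability at least $0.9$,
\[
\sum_{i:|g_i|\le2}S[g_i]^2\ge md^{1-l}\|S\|_F^2\ \text{ for all }S,\qquad\|R(0)\|_F\le\|T\|_F+C\sqrt m\,\alpha^l .
\]
Suppose that each component with $|g_i|\le2$ has moved by at most $c\alpha d^{(1-l)/2}$. Applying the first bound to the slices of $R$ gives $\sum_i|R(u_i)|^2\ge\Lambda\|R\|_F^2$, where $\Lambda=\frac14m\alpha^{2l-2}d^{1-l}$. So $\|R\|_F$ decays at rate at least $\Lambda$. Each such component then moves by at most
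\[
(3\alpha)^{l-1}\|R(0)\|_F/\Lambda\le C\alpha d^{l-1}\big(d^{-2l}+d^{-3l/2}\big).
\]
For large $d$ this is smaller than the assumed bound, which therefore holds for all time.\hfill$\square$

\section{Proof for Low-Rank Tensors}

We prove Theorem~\ref{thm:scale}. Let $H=d^\chi$, where $\chi>0$ is small in terms of $l$, and let the exponent $c$ be much smaller than $\chi$. The notation $\tO$ hides factors $d^{O(c)}$, and $o(1)$ refers to $d\to\infty$. All times are at most $t_{\rm end}=\exp(d^c)$.

Write $u_i=(q_i,z_i)\in\R^n\times\R^{d-n}$. The loss is nonincreasing, $T[u_i]=T[q_i]$, and $\|T\|_F^2\gtrsim n^{(l-1)/2}$. By \eqref{eq:loss}, it suffices to show that $\sum_i|q_i|^l\le C$ at time $t_{\rm end}$.

\subsection{Rescaled Dynamics}

Let $\rho$ solve $\dot\rho=-\rho^{2l-1}$ with $\rho(0)=\alpha$. It describes the radial decay of an isolated component. Define
\[
a=\rho\sqrt{n/d},\quad v_i=\frac{q_i}a,\quad\Gamma_{ij}=\frac{\ip{z_i}{z_j}}{\rho^2},\quad\tau=\int_0^ta^{l-2},\quad\sigma=\int_0^t\rho^{2l-2},\quad G_{ij}=\ip{u_i}{u_j}^{l-1}.
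\]
Since $\rho^{2-2l}=\alpha^{2-2l}+(2l-2)t$, we have $\sigma=\log(\alpha/\rho)=\tO(1)$ and
\begin{equation}\label{eq:tau}
\tau=\tfrac1l(n/d)^{(l-2)/2}(\rho^{-l}-\alpha^{-l})\le a^{l-2}\rho^{2-2l}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $I\subseteq[m]$, $d^{-1/3}\le\omega\le1/2$ and $V\le2H$. Suppose that $|v_i|\le V$ and $|\Gamma_{ij}-\delta_{ij}|\le\omega$ for $i,j\in I$. Put $f_i=(f_i^q,f_i^z)=-\sum_{j\notin I}G_{ij}u_j$. Then for $i,j\in I$,
\[
\dot v_i=\dot\tau\,T(v_i)+f_i^q/a+O(m\omega V)\dot\sigma,\qquad\frac d{dt}|\Gamma_{ij}-\delta_{ij}|\le Cm\omega^2\dot\sigma+C\max_{k\in I}|f_k^z|/\rho .
\]
\end{lemma}

\begin{proof}
We have
\[
\frac d{dt}\frac{u_i}\rho=\frac1\rho\Big(T(q_i)+(\dot\sigma-G_{ii})u_i-\sum_{j\in I\setminus\{i\}}G_{ij}u_j+f_i\Big).
\]
As $V^2n/d\le\omega^2$, we also have $G_{ij}=\dot\sigma(\Gamma_{ij}^{l-1}+O(\omega^2))$ for $i,j\in I$. The $q$-part of the display gives the first claim. The $z$-part gives
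\[
\dot\Gamma_{ij}=\dot\sigma\big((2-\Gamma_{ii}^{l-1}-\Gamma_{jj}^{l-1})\Gamma_{ij}+O(m\omega^2)\big)+O\big(\max_k|f_k^z|/\rho\big).
\]
The leading term is $O(\omega^2)\dot\sigma$ if $i\ne j$. If $i=j$, it has the sign of $1-\Gamma_{ii}$.
\end{proof}

\subsection{Initialization}

The vectors $v_i(0)\sim\mathcal N(0,I_n/n)$ and the matrix $\Gamma(0)$ do not depend on $\alpha$. Let $\bar v_i(\tau)$ solve $dv/d\tau=T(v)$ from $v_i(0)$, and let $\Theta_i$ be its blow-up time. Fix a small $\theta$. With the probability stated in the theorem, the following three events hold.

First, $|\Gamma_{ij}(0)-\delta_{ij}|\le d^{-2/5}$ for all $i,j$, by Gaussian concentration.

Second, the conclusion of Proposition~\ref{prop:sync} holds in $\R^n$ for the cone $K_{\theta/2}$. By \eqref{eq:field}, in this cone $|y|$ decreases and $dx/d\tau\asymp x^{l-1}$. So $\bar v_i$ stays in the cone after $\tau_*$, with $\Theta_i-\tau\asymp x^{2-l}$ and $\Theta_i\asymp1$.

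Third, $|\log\Theta_i-\log\Theta_j|\ge d^{-4c}$ for all $i\ne j$. Indeed, $\Theta_i$ is $|v_i(0)|^{2-l}$ times a function of the direction of $v_i(0)$. The variable $\log|v_i(0)|$ is independent of that direction and has density $O(\sqrt n)$. So this event fails with probability $O(m^2\sqrt n\,d^{-4c})=O(d^{-3c/2})$.

Relabel so that $\Theta_1$ is the smallest. Then there is $B=\tO(1)$ with $|\bar v_i|\le B$ on $[0,\Theta_1]$ for all $i\ge2$. Let $\tau_1>\tau_*$ be the time at which the $x$-coordinate of $\bar v_1$ equals $H$.

\subsection{Proof of Theorem~\ref{thm:scale}}

In each phase we assume some bounds up to a given time, and then show that they hold with room to spare.

\paragraph{Phase 1: $\tau\le\tau_1$.} Apply Lemma~\ref{lem:drift} with $I=[m]$, $\omega=d^{-1/3}$ and $V=2H$. The deviations of $\Gamma$ stay below $d^{-2/5}+\tO(\omega^2)<\omega$. Since $\int_0^{\tau_1}|\bar v_i|^{l-2}d\tau\le C\log H$, Gronwall's inequality gives
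\[
|v_i-\bar v_i|\le\tO(d^{-1/3})H^C\le d^{-1/4}
\]
for small $\chi$. So the hypotheses of the lemma persist. If $t_{\rm end}$ lies in this phase we are done, because $|q_i|\le2H\rho$ and $\rho(t_{\rm end})\le t_{\rm end}^{-1/(2l-2)}$.

Otherwise the phase ends at a time $t_1$. From then on $\tau\ge\tau_*$, so \eqref{eq:tau} and $l\ge5$ give
\begin{equation}\label{eq:small}
\rho^{2l-2}\le Ca^{l-2},\qquad\rho\le C(n/d)^{3/10}\le d^{-1/4},\qquad a\le d^{-3/4}.
\end{equation}
For $t\ge t_1$ we apply Lemma~\ref{lem:drift} with $I=\{2,\dots,m\}$, $\omega=1/H$ and $V=4B$.

\paragraph{Phase 2: the first component grows.} Let $u^\star=\lambda^{1/l}e_1$. The field $T(u)-|u|^{2l-2}u$ on $\R^d$ vanishes at $u^\star$. By \eqref{eq:field}, its Jacobian there is at most $-\lambda I$. Fix a small $\nu$ such that this field contracts toward $u^\star$ at rate at least $3$ within distance $2\nu$.

Write $q_1=x_1(1,w_1)$. This phase lasts until the time $t_2$ at which $x_1=\lambda^{1/l}-\nu/2$. Assume that $\rho\ge\rho(t_1)/2$, $|w_1|\le1$ and $x_1\ge aH/2$. The matrix $G$ is positive semidefinite by the Schur product theorem, so $\sum_j|z_j|^2$ is nonincreasing. Hence $|z_1|=\tO(\rho)$, and \eqref{eq:small} gives
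\[
G_{1j}=\tO(a^{l-1}+\rho^{2l-2})=\tO(a^{l-2})\quad(j\ge2),\qquad G_{11}=|q_1|^{2l-2}+o(x_1^{l-2}).
\]
So $\dot q_1=T(q_1)-|q_1|^{2l-2}q_1+o(x_1^{l-1})$. By \eqref{eq:field},
\[
\dot x_1=x_1^{l-1}\big(\lambda-x_1^l+O(|w_1|^2)+o(1)\big),\qquad\dot w_1=x_1^{l-2}\big(-(\kappa+\lambda)w_1+O(|w_1|^3)+o(1)\big).
\]
Since $|w_1(t_1)|=O(1/H)$, we get $w_1=o(1)$ and $\dot x_1\gtrsim x_1^{l-1}$. Therefore
\[
t_2-t_1\le C(aH)^{2-l},\qquad\int_{t_1}^{t_2}x_1\,dt\le C(aH)^{3-l}.
\]
It follows that $\tau$ and $\sigma$ increase by $O(H^{2-l})$, which confirms the assumption on $\rho$. For $i\ge2$ we have $|f_i^q|/a=\tO(a^{l-3}x_1)$ and $|f_i^z|/\rho=\tO(a^{l-2})$. By Lemma~\ref{lem:drift}, this phase moves each $v_i$, and increases each deviation of $\Gamma$ on $I$, by at most $\tO(H^{-2})$. At time $t_2$ we have $|u_1-u^\star|\le\nu$.

\paragraph{Phase 3: $t\ge t_2$.} Let $D=|u_1-u^\star|$. For $i\ge2$ we have $|u_i|\le2\rho$, so $\ip{u_i}{u_1}=\ip{q_i}{u^\star}+O(\rho D)$, where $\ip{q_i}{u^\star}=\tO(a)$. While $D\le2\nu$,
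\[
\dot D\le-3D+\tO(\rho)\big(a^{l-1}+(\rho D)^{l-1}\big)\le-2D+\tO(\rho a^{l-1}).
\]
The quantity $\rho a^{l-1}$ decays at rate $l\dot\sigma=o(1)$. Hence $D\le\nu e^{-(t-t_2)}+\tO(\rho a^{l-1})$. Now write
\[
f_i=-\ip{q_i}{u^\star}^{l-1}u^\star+\tilde f_i,\qquad|\tilde f_i|=\tO\big(a^{l-2}\rho D+(\rho D)^{l-1}\big).
\]
Insert the two terms of the bound on $D$. Using $a^{2l-4}\rho^2=(n/d)^{l-2}\dot\sigma$, and $\rho^{l-1}\le Ca^{3/2}$ from \eqref{eq:small}, we find
\[
\int_{t_2}^{t}\frac{|\tilde f_i|}a\le\tO\big(a^{l-3}\rho+\rho^{l-1}/a\big)\Big|_{t_2}+\tO\big((n/d)^{l-2}\big)\le d^{-1/3}.
\]
The main term of $f_i$ has no $z$-part, and $a\le\rho$. By Lemma~\ref{lem:drift}, the deviations of $\Gamma$ on $I$ stay below $Cd^{-1/3}+\tO(H^{-2})<1/H$. Moreover, $\dot v_i=\dot\tau\,(T-\lambda e_1^{\otimes l})(v_i)$, up to an error whose norm has integral $\tO(1/H)$.

In $K_\theta$, by \eqref{eq:field}, the field $T-\lambda e_1^{\otimes l}$ satisfies $d|y|/d\tau\le-x^{l-2}|y|$ and $|dx/d\tau|\le C\theta x^{l-2}|y|$. So it does not decrease $\theta x-|y|$ and does not increase $x+|y|$. For $v_i(t_2)$, the first quantity is bounded below by a positive constant and the second is at most $3B$. Hence $v_i$ stays in $K_\theta$ with $|v_i|<4B$, and all assumed bounds persist.

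In Phases 2 and 3 we thus have $|q_1|\le C$ and $\sum_{i\ge2}|q_i|^l=\tO(a^l)$. This completes the proof.\hfill$\square$

\section{Proofs for Third-Order Tensors}

Write $p=(x,s)$ for the planar part of $u$. The three residuals that GD visits are
\[
A_0=T^\sharp,\qquad A_1=T^\sharp-e_1^{\otimes3},\qquad A_2=T^\sharp-T_0 .
\]
For $k\in\{0,1\}$, the equation $\dot v=A_k(v)$ reads
\begin{equation}\label{eq:cubic}
\dot x=(1-k)x^2+\tfrac18s^2-b|y|^2,\qquad\dot s=\tfrac18(2xs+s^2)+\tfrac b4|y|^2,\qquad\dot y=-2b\psi y .
\end{equation}

\subsection{The Funnel}

Let $K=\{s>0,\ x>8|y|,\ 3x>s+|y|\}$. In $K$ we have $\psi>x/4>2|y|$. Let $z_0=e_1$ and $z_1=(1,2,0)/\sqrt5$.

\begin{lemma}\label{lem:cubicfunnel}
The tensor $A_0$ funnels into $K$. For $k\in\{0,1\}$, a solution of $\dot v=A_k(v)$ that starts in $K$ stays in $K$ and blows up in finite time, with $v/|v|\to z_k$.
\end{lemma}

\begin{proof}
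Take $k=0$, put $(X,S)=10(x,s)/|y|$, and use the time variable $\int|y|/10$. Then
\[
X'=1.02X^2-0.005XS+0.125S^2-1,\qquad S'=0.27XS+0.12S^2+0.25,
\]
starting from $(0,0)$. The region $\{X\ge-1,\ S\ge0\}$ is invariant, and in it $S'\ge0.12S^2-0.27S+0.25>0.09$. Furthermore,
\[
(3X-S)'=3.06X^2-0.285XS+0.255S^2-3.25\ge\tfrac15(X^2+S^2)-4 .
\]
If the solution is global, then $S$ grows at least linearly. If it blows up in finite time, then $\int(X^2+S^2)=\infty$. In both cases $3X-S\to\infty$. Once $3X-S>240$, the point lies in $K$.

Now let $k\in\{0,1\}$ and start in $K$. By \eqref{eq:cubic} and $\psi>2|y|$, both $s$ and $x-8|y|$ are nondecreasing, and $|y|$ is nonincreasing. The function $F=3x-s-|y|$ satisfies $\dot F\ge s(s-x)/4$, which is positive whenever $F<x$. As $x$ is bounded below, $K$ is invariant. Since $\dot s\ge s^2/8$, the solution blows up, and $x\to\infty$. Since $\dot x\le Cx^2$, we have $\int x=\infty$. In the time variable $\int x$, the ratio $q=s/x\in(0,3)$ satisfies
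\[
q'=\tfrac18q(2-q)(1+q)-(1-k)q+b\big(\tfrac14+q\big)|y|^2/x^2 .
\]
The last term is nonnegative and tends to zero. Hence $q\to0$ if $k=0$, and $q\to2$ if $k=1$.
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
Let $k\in\{0,1\}$ and let $\theta$ be a small absolute constant. Suppose that $u=a(z_k+w)$ with $a>0$, $w\perp z_k$ and $|w|\le\theta$. If $\|R-A_k\|\le\theta^2$ and $\eta a\le\theta^2$, then $u+\eta R(u)$ has the same form, with $|w^+|\le\theta$ and $a+c\eta a^2\le a^+\le2a$.
\end{lemma}

\begin{proof}
We have $A_k(z_k)=\lambda_kz_k$, where $\lambda_0=1$ and $\lambda_1=\sqrt5/10$. The Jacobian $J$ of $A_k(\cdot)$ at $z_k$ is symmetric and preserves $z_k^\perp$. Its eigenvalues there are $1/4$ and $-2b$ for $k=0$, and $-1/(4\sqrt5)$ and $-b/\sqrt5$ for $k=1$. All are below $\lambda_k$. Expanding the update gives
\[
a^+=a+\eta a^2\big(\lambda_k+O(\theta^2)\big),\qquad w^+=w+\eta a\big((J-\lambda_k)w+O(\theta^2)\big).
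\]
So $|w^+|\le(1-c\eta a)\theta+C\eta a\theta^2\le\theta$.
\end{proof}

\subsection{The Planar Problem}

For $k\in\{0,1,2\}$ and $p_1,\dots,p_k\in\R^2$, let $L_k=\frac16\|T_0-\sum_{i\le k}p_i^{\otimes3}\|_F^2$. Let $\xi_1<0<\xi_2$ be the roots of $\xi^2=\xi+\frac18$, and let $\pi_1,\pi_2$ be the probability weights on them that have mean zero. The second and third moments both equal $\frac18$. Hence $T_0=a_1^{\otimes3}+a_2^{\otimes3}$ with $a_j=\pi_j^{1/3}(1,\xi_j)$, and $\psi(a_j)>0$. Put $P_1=e_1$ and $P_2=(a_1,a_2)$, the latter up to order. Let $P_0$ be the empty tuple.

Rank-two approximation can be ill-posed, with components that diverge and cancel \citep{desilva08}. The next lemma excludes this.

\begin{lemma}\label{lem:plane}
For $k\in\{0,1\}$, the Hessian of $L_{k+1}$ at the critical point $P_{k+1}$ is positive definite. Every gradient flow trajectory of $L_{k+1}$ that starts strictly below the level $L_k(P_k)$ converges to $P_{k+1}$.
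\end{lemma}

\begin{proof}
The vectors $T_0(p)$ and $p$ are parallel exactly when $s(6x^2-xs+s^2)=0$, that is, when $s=0$. So the only critical points of the coercive function $L_1$ are $0$ and $e_1$. Its Hessian at $e_1$ is $\operatorname{diag}(3,3/4)$. This proves the case $k=0$. Note that $6L_1(e_1)=1/16$.

We claim that a planar cubic $N$ with $N(n)=0$ for some unit vector $n$ satisfies $\|T_0-N\|_F^2\ge1/16$. Viewing $T_0$ as a trilinear form, we have
\[
\|T_0-N\|_F^2\ge T_0(n,n,n)^2+3T_0(n,n,n^\perp)^2 .
\]
The derivative of the right side in the angle of $n$ is $\pm12\,T_0(n,n,n^\perp)\,T_0(n^\perp,n^\perp,n)$. By the first paragraph, it vanishes only if $n$ or $n^\perp$ is $\pm e_1$. The corresponding values are $1$ and $1/16$, which proves the claim.

Consider a sublevel set $\{6L_2\le\gamma\}$ with $\gamma<1/16$. Suppose that it contains an unbounded sequence. Since $N=p_1^{\otimes3}+p_2^{\otimes3}$ stays bounded, both $|p_j|$ tend to infinity and their directions become opposite. Along a subsequence, $N$ converges and unit normals $n_j\perp p_j$ converge to a common $n$. Since $N(n_1,n_2,\cdot)=0$, the limit contradicts the claim. So the sublevel set is compact.

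The claim also shows that $p_1,p_2$ are linearly independent on this set. The differential of $(p_1,p_2)\mapsto N$ is therefore an isomorphism onto the four-dimensional space of planar cubics. So every critical point has $N=T_0$ and a positive definite Hessian. Finally, the decomposition of $T_0$ is unique up to order, because $n_1n_2^\top+n_2n_1^\top$ spans the kernel of $T_0$ as a map from symmetric matrices to vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}

\paragraph{Initialization.} Let $v_i$ solve $\dot v=A_0(v)$ from $g_i$. By Proposition~\ref{prop:sync} and Lemma~\ref{lem:cubicfunnel}, with probability at least $1-e^{-cd}$ every $v_i$ lies in $K$ from time $\tau_*$ until it blows up. Let $\tau_1$ be the first blow-up time, and relabel so that it belongs to $v_1$. Continue the other $v_i$ from time $\tau_1$ with the field $A_1$. Let $\tau_2$ be the next blow-up time, and relabel so that it belongs to $v_2$. Put $\tau_0=0$.

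Almost surely there are no ties. Indeed, the blow-up time under $A_k$ is homogeneous of degree $-1$ in the starting point, so its finite level sets are null. This handles $\tau_1$. For $\tau_2$, fix distinct indices $h,i,j$ and condition on $g_h$ and $g_j$. The flow of $A_0$ up to the blow-up time of $g_h$ is a diffeomorphism from its domain onto its image. It therefore sends $g_i$ into a given null set with probability zero.

Fix such $g_1,\dots,g_m$. From now on $O(\cdot)$ and $o(1)$ refer to $\alpha\to0$, uniformly in $\eta\le\eta_0$, and may depend on the $g_i$. The constants $c,C$ remain absolute. We fix $\theta$ as in Lemma~\ref{lem:escape}, then small absolute constants $\delta,\nu$, and finally $\eta_0$. The \emph{slow time} of iteration $t$ is $\alpha\eta t$.

\paragraph{One-step dynamics.} Let $Y=[y_1,\dots,y_m]$ and $G_{ij}=\ip{u_i}{u_j}^2$. Then $Y^+=Y(I-\eta G-2b\eta\operatorname{diag}(\psi_i))$, and $G\succeq0$. As long as $\sum_i|u_i|\le C$, which will hold throughout,
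\begin{equation}\label{eq:Y}
\|Y^+\|_F\le\big(1-2b\eta\min_i\psi_i\big)\|Y\|_F .
\end{equation}
The planar parts $P=(p_1,\dots,p_k)$ of the first $k$ components satisfy
\begin{equation}\label{eq:P}
|P^+-P+\eta\nabla L_k(P)|\le C\eta\Big(\|Y\|_F^2+\sum_{j>k}|u_j|^3\Big).
\end{equation}

\begin{lemma}\label{lem:stages}
For $k\in\{0,1,2\}$ there is an iteration $t_k$, at slow time $\tau_k+o(1)$, at which
\[
|(p_1,\dots,p_k)-P_k|\le\nu,\qquad u_i/\alpha=v_i(\tau_k)+o(1)\ \text{ for }i>k,\qquad\|Y\|_F=O(\alpha).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is the initialization. We pass from $k\in\{0,1\}$ to $k+1$ in three phases. We assume that $\|Y\|_F=O(\alpha)$ up to the current iteration, and close this induction at the end.

By \eqref{eq:P} and the Hessian bound in Lemma~\ref{lem:plane}, as long as $\sum_{j>k}|u_j|^3\le C\delta^3$,
\begin{equation}\label{eq:res}
|P(t)-P_k|+\|R_t-A_k\|\le C(1-c\eta)^{t-t_k}+C\max_{t_k\le t'\le t}\sum_{j>k}|u_j(t')|^3+O(\alpha).
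\end{equation}

\emph{Phase 1: plateau.} Fix a small $\zeta>0$. For $i>k$, the vector $u_i/\alpha$ takes Euler steps of size $\alpha\eta$ in the field $R_t$. While these vectors are bounded, \eqref{eq:res} gives $\sum_t\alpha\eta\|R_t-A_k\|=O(\alpha)$ over any bounded interval of slow time. By Gronwall's inequality, $u_i/\alpha=v_i+o(1)$ up to slow time $\tau_{k+1}-\zeta$. At that time, by Lemma~\ref{lem:cubicfunnel},
\[
u_{k+1}=\alpha(H_\zeta+o(1))(z_k+w),\qquad w\perp z_k,\quad|w|\le\theta,
\]
where $H_\zeta\to\infty$ as $\zeta\to0$.

\emph{Phase 2: escape.} Let $a=\ip{u_{k+1}}{z_k}$. While $a\le2\delta$ and $u_i=O(\alpha)$ for $i>k+1$, the right side of \eqref{eq:res} is at most $C\delta^3+o(1)\le\theta^2$. So Lemma~\ref{lem:escape} applies, and $1/a$ decreases by at least $c\eta$ in each step. Thus $a$ reaches $[\delta,2\delta]$ within slow time $C/H_\zeta$. Since $\|R\|\le C$, each $u_i/\alpha$ with $i>k+1$ moves by $O(1/H_\zeta)$ meanwhile.

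\emph{Phase 3: transition.} Now $(p_1,\dots,p_{k+1})$ lies in the fixed compact set on which $|P-P_k|\le C\delta^3$ and $p_{k+1}=a(z_k+w)$, with $a\in[\delta,2\delta]$ and $|w|\le\theta$. On this set,
\[
6L_{k+1}=6L_k(P)-2\Big(T_0-\sum_{i\le k}p_i^{\otimes3}\Big)[p_{k+1}]+|p_{k+1}|^6\le6L_k(P_k)-c\delta^3+C\delta^6<6L_k(P_k).
\]
By Lemma~\ref{lem:plane} and compactness, every gradient flow trajectory of $L_{k+1}$ from this set comes within $\nu/2$ of $P_{k+1}$ in a time bounded by an absolute constant. Apply \eqref{eq:P} with $k+1$ in place of $k$; its right side is $O(\eta\alpha^2)$. For small $\eta_0$, GD therefore comes within $\nu$ of $P_{k+1}$ in at most $C/\eta$ iterations. This takes slow time $O(\alpha)$, so the remaining $u_i/\alpha$ move by $O(\alpha)$. Call the last of these iterations $t_{k+1}$.

It remains to bound $Y$. Up to slow time $\tau_*$, all components are $O(\alpha)$. After that, in Phases 1 and 2, every component has $\psi_i>0$: it is near $e_1$, or within angle $\theta$ of $z_k$, or after rescaling near a compact subset of $K$. By \eqref{eq:Y}, $\|Y\|_F$ does not increase there. In Phase 3 it grows by at most a factor $(1+C\eta)^{C/\eta}\le C$. This closes the induction. Letting $\zeta\to0$ sufficiently slowly as $\alpha\to0$ proves the lemma.
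\end{proof}

\paragraph{The trap.} For $i\ge3$ we have $v_i(\tau_2)\in K$. So there are $\beta,B>0$, independent of $\alpha$, such that $\psi_i-|y_i|\ge2\beta\alpha$ and $|p_i|+|y_i|\le B\alpha/2$ at iteration $t_2$. Fix an absolute $\nu_0$ such that, within distance $\nu_0$ of $P_2$, the vectors $p_1,p_2$ are uniformly independent and $\psi_1,\psi_2\ge c$. We take $\nu\ll\nu_0$, and show by induction that for all $t\ge t_2$,
\begin{equation}\label{eq:hyp}
|(p_1,p_2)-P_2|\le\nu_0,\qquad\psi_i-|y_i|\ge\beta\alpha,\qquad|p_i|+|y_i|\le B\alpha\quad(i\ge3).
\end{equation}
Sums over $t$ below run from $t_2$ to the current iteration.

Under \eqref{eq:hyp}, inequality \eqref{eq:Y} contracts $\|Y\|_F$ by the factor $1-2b\beta\alpha\eta$ in each step. Hence
\[
\sum_t\eta\|Y\|_F=O(1),\qquad\sum_t\eta\|Y\|_F^2=O(\alpha).
\]
Let $Q=T_0-\sum_{i=1}^mp_i^{\otimes3}$ be the planar residual of \emph{all} components. Then $|p_i^+-p_i-\eta Q(p_i)|\le C\eta\|Y\|_F^2$ for every $i$. It follows that
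\[
\|Q^+-(I-\eta\mathcal H)Q\|_F\le C\eta\|Y\|_F^2+C\eta^2\|Q\|_F^2 ,
\]
where $\mathcal H$ is the symmetric operator on planar cubics with quadratic form $3\sum_i|Q(p_i)|^2$. We have $\mathcal H\preceq CI$. The terms $i=1,2$ alone give $\mathcal H\succeq cI$, by the independence of $p_1$ and $p_2$. Therefore
\begin{equation}\label{eq:Q}
\|Q^+\|_F\le(1-c\eta)\|Q\|_F+C\eta\|Y\|_F^2,\qquad\sum_t\eta\|Q\|_F\le C\nu+O(\alpha).
\end{equation}
So $p_1$ and $p_2$ move by at most $C\nu+O(\alpha)$ in total, which preserves the first bound in \eqref{eq:hyp}.

Now let $i\ge3$. A step in the field $A_2$ alone is
\[
y^+=(1-2b\eta\psi)y,\qquad p^+=p-b\eta|y|^2(1,-\tfrac14).
\]
When $\psi\ge|y|$, this step does not decrease $\psi-|y|$ and does not increase $|p|+|y|$. Since $\|R-A_2\|\le\|Q\|_F+C\|Y\|_F$, the rest of the field displaces $u_i$ by a total of at most
\[
\sum_t\eta\|R-A_2\|B^2\alpha^2=O(\alpha^2).
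\]
For small $\alpha$ this preserves the other two bounds, so \eqref{eq:hyp} holds for all $t\ge t_2$.

Consequently $Y\to0$, and $Q\to0$ by \eqref{eq:Q}. This proves that $T_{U_t}\to T_0$. Finally, $\sum_i|u_i|^3\le C$ at every iteration, $\|T^\sharp\|\le C$, and $\|T^\sharp\|_F^2\ge3b^2(d-2)$. The bound on the loss follows from \eqref{eq:loss}.\hfill$\square$

\end{document}
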